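# A Classification of the Losses Equivalent to Support Vector Machines with an Application to Out-of-Core Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. reduced the Elastic Net to a Support Vector Machine (SVM) and called for more reductions of this kind. We determine, for every convex loss on the real line, whether fitting it is equivalent to training an SVM. Cost is the number of passes over the data, with memory polynomial in the dimension $d$ and the precision $L$. There are exactly two classes. If the second derivative of the loss is a doubling measure, $O(L)$ passes suffice. Every other loss needs the same number of passes as the SVM, up to a factor $O(L\log d)$ and constant factors in $d$ and $L$, and this number is $\Omega((d/L)^{1/3})$. The main step reduces an arbitrary convex loss to hard-margin SVMs of dimension $2d$, however many data points there are.

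## 1 Introduction

The Elastic Net and the SVM were designed for different tasks, yet Zhou et al. [1], following Jaggi [2], showed that an SVM solver can fit the Elastic Net. Their reduction turns $n$ samples with $p$ features into $2p$ points in dimension $n$. When $p\gg n$, the small side of the problem stays small.

Without this requirement such reductions are routine, since one can spend a new variable on every data point. The usual passages from soft to hard margins, and from the Elastic Net to the Lasso [3], work this way. They do not help when the data exceed the memory of the device. The solver must then scan the data repeatedly while keeping a state whose size depends only on the small dimension.

We ask which learning problems are equivalent to the SVM in this setting, and answer the question for all convex losses of a linear predictor. The answer has three parts: 1. every convex loss reduces to the hard-margin SVM in twice the dimension; 2. the hard-margin SVM reduces back to every loss that fails a one-dimensional doubling condition; 3. the losses that satisfy the condition are unconditionally easier.

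The Lasso, the Elastic Net, and the hinge, squared hinge, logistic, exponential, Huber and quantile losses therefore form one class. Any bound on the passes needed for one of them transfers to all the others.

## 2 Notation and Background

We write $t_+=\max(t,0)$, $\|v\|$ for the Euclidean norm and $\|v\|_G^2=v^\top Gv$. The integer $L\ge4$ is a precision parameter with $d\le2^L$, so $\mathrm{poly}(d,L)\le 2^{O(L)}$. A number is *short* if it is a multiple of $2^{-O(L)}$ of magnitude at most $2^{O(L)}$. The letters $c,C$ denote positive constants.

**Streaming.** The input is a sequence of $N\le 2^L$ rows, which can only be scanned in order. Between rows an algorithm keeps $S$ bits. On reading a row it may perform any computation on that row, its index, the memory, and a read-only tape of independent uniform random numbers. It must succeed with probability $2/3$. Only passes and bits are counted. A *rule* is a string of $\mathrm{poly}(d,L)$ stored bits from which a value can be computed for each row when that row is read.

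**Fitting a loss.** For convex $\ell:\mathbb R\to\mathbb R$, let $\mathcal F(\ell)$ consist of the functions $t\mapsto w\,\ell(\alpha t+b)+\mu t+e$ with $w\ge0$. A row of the problem $\mathrm{Fit}(\ell)$ is a unit vector $a_i\in\mathbb R^d$ and a function $f_i\in\mathcal F(\ell)$ that is $2^L$-Lipschitz on $[-2^{-L},2^{-L}]$. The task is to find a point within $2^{-L}$ of the minimizer $x^*$ of

$$F(x)=\tfrac12\|x\|^2+\sum_{i=1}^N f_i(a_i^\top x).\tag{1}$$

**Hard-margin SVM.** In the problem Margin, a vector $y$ with $\|y\|\le2^L$ is known in advance. A row is a unit vector $a_i$ and a number $b_i\ge2^{-L}$. The task is to find a point within $2^{-L}$ of the solution $x^*$ of

$$\min_x\ \tfrac12\|x-y\|^2\quad\text{such that}\quad a_i^\top x\le b_i\ \ \forall i.\tag{2}$$

In the variable $w=y-x$, this is a hard-margin SVM with prescribed margins and a known strictly feasible point. Since $\|x^*\|\le\|y\|$, we may assume $b_i\le2^L$.

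**SVM with squared hinge loss and Elastic Net.** The SVM of [1] is

$$\min_w\ \tfrac12\|w\|^2+C_0\sum_i(1-\hat y_i\,w^\top\hat x_i)_+^2.\tag{3}$$

The penalized Elastic Net minimizes $\frac12\|X\beta-y\|^2+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2$. By Fenchel duality its residual $r=y-X\beta$ minimizes

$$\tfrac12\|r-y\|^2+\frac1{2\lambda_2}\sum_j\big(|X_j^\top r|-\lambda_1\big)_+^2,\tag{4}$$

and $\beta_j=\operatorname{sign}(X_j^\top r)(|X_j^\top r|-\lambda_1)_+/\lambda_2$. Here the features $X_j$ are streamed and $d=n$. If the data, $C_0$, $\lambda_1^{\pm1}$ and $1/\lambda_2$ are bounded by $2^L$, both (3) and (4) are instances of $\mathrm{Fit}(t_+^2)$ of precision $O(L)$. For the Lasso ($\lambda_2=0$), the sum in (4) becomes the constraints $|X_j^\top r|\le\lambda_1$, and we get an instance of Margin.

**Doubling losses.** Let $\ell'$ be the right derivative. We call $\ell$ *doubling* if there is a $K\ge1$ such that, for all $t$ and all $h>0$,

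$$K^{-1}\big(\ell'(t)-\ell'(t-h)\big)\le\ell'(t+h)-\ell'(t)\le K\big(\ell'(t)-\ell'(t-h)\big).\tag{5}$$

This is the quasisymmetry condition of Beurling and Ahlfors [5], applied to $\ell'$. It holds for $|t|^s$ with $s>1$, for asymmetric least squares, and for sums of such losses. It fails for a non-affine loss that has a kink, is affine on an interval, or has bounded slope on a half-line. In particular it fails for every monotone non-affine loss.

**Theorem 1.** *Let $\ell:\mathbb R\to\mathbb R$ be convex.*

*(a) Suppose Margin can be solved in dimension $2d$ and precision $CL$ with $P\ge1$ passes and $S\ge1$ bits. Then $\mathrm{Fit}(\ell)$ can be solved in dimension $d$ and precision $L$ with $O(PL\log 2d)$ passes and $S\cdot\mathrm{poly}(d,L)$ bits. This holds even if each row has its own convex loss.*

*(b) If $\ell$ is not doubling, every instance of Margin can be converted, row by row, into one instance of $\mathrm{Fit}(\ell)$ of the same dimension and precision $O(L)$ whose answer solves it.*

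*(c) If $\ell$ is doubling, $\mathrm{Fit}(\ell)$ can be solved with $O(L)$ passes and $\mathrm{poly}(d,L)$ bits.*

*(d) If $\ell$ is not doubling and $L\ge C\log 2d$, every algorithm for $\mathrm{Fit}(\ell)$ with at most $2^{cL}$ bits needs at least $c(d/L)^{1/3}$ passes.*

*The constants and the degree of the polynomial in (c) depend on $K$. All others are absolute.*

**Tools.** Besides the Hoeffding and Chebyshev inequalities, we use three known results.

1. *Mecke's formula* [6, Chapter 4]. For a Poisson process $\Pi$ with intensity $db$ and $f\ge0$, we have $\mathbb E\sum_{b\in\Pi}f(b,\Pi\setminus b)=\int\mathbb Ef(b,\Pi)\,db$. The same holds for sums over ordered pairs of distinct points, with a double integral.
2. *A lower tail bound* [7]. The average of $R$ independent copies of $Y\ge0$ falls below $\mathbb EY-s$ with probability at most $\exp(-Rs^2/(2\mathbb EY^2))$.
3. *Pointer chasing* [8, Theorem 1.2 and Corollary 1.3]. Alice and Bob hold maps $f_A,f_B:[n]\to[n]$. Put $p_0=1$ and $p_t=f_t(p_{t-1})$, where $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. A public-coin protocol with $k-1$ messages, started by Alice, that finds the parity of $p_k$ with probability $2/3$ must send $\Omega(n/k)$ bits.

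## 3 The Reduction of Convex Losses to SVM

This section proves Theorem 1(a). The difficulty is that a hard-margin solution rests on at most $2d$ support vectors, whereas (1) may need nonzero dual variables on almost all rows. We use randomized hard-margin problems to learn how the rows should be sampled. We then turn the samples into dual variables for all rows.

**Reformulation with hinge losses.** Normalize $f_i(0)=0$ and let $\mu_i$ be a subgradient of $f_i$ at $0$, so $|\mu_i|\le2^L$. With $\rho=2^{2L}$, we have $F(x)\ge\frac12\|x\|^2-\rho\|x\|$ and $\|x^*\|\le\rho$.

For $\Lambda\ge2^{5L+2}$, put $f_i^\Lambda(t)=\min_{t'}\{f_i(t')+\Lambda|t-t'|\}$. This function is convex and $\Lambda$-Lipschitz, and it lies between $\mu_it$ and $f_i(t)$. So the resulting objective $F^\Lambda$ obeys the same two bounds.

Let $x$ minimize $F^\Lambda$, let $t_i=a_i^\top x$, and let $t_i'$ attain the minimum in $f_i^\Lambda(t_i)$. Since $F^\Lambda(x)\le0$,

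$$\tfrac\Lambda2\sum_i|t_i-t_i'|\le\sum_i\big(f_i^\Lambda(t_i)-\mu_it_i\big)\le\rho^2.$$

Put $\omega=2^{L+1}\rho^2/\Lambda$. Then $(1-\omega)t_i=(1-\omega)t_i'+\omega s_i$ for some $|s_i|\le2^{-L}$, and $f_i(s_i)\le1$. Convexity gives

$$F((1-\omega)x)\le(1-\omega)F^\Lambda(x)+N\omega\le\min F+\omega(\rho^2+N).$$

By strong convexity, a suitable $\Lambda=2^{O(L)}$ makes $\|x-x^*\|\le2^{-L-2}$.

Next, interpolate each $f_i^\Lambda$ linearly at $2^{O(L)}$ equally spaced points of $[-2\rho,2\rho]$. On this interval the interpolant is a constant plus a sum of hinges, because its linear part is a hinge with a distant kink. Round all coefficients to short numbers. For a fine enough grid and rounding, $F^\Lambda$ changes by a constant plus at most $2^{-2L-8}$ on the ball of radius $2\rho$. Its minimizer then moves by at most $2^{-L-2}$.

These steps act on one row at a time. It therefore suffices to find, within $2^{-L-1}$, the minimizer of

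$$F(x)=\tfrac12\|x\|^2+\sum_{i=1}^N r_i(x)_+,$$

where now $N\le2^{O(L)}$ and the $r_i$ are affine functions with short coefficients.

**Dual ascent.** For $z\in[0,1]^N$, let $\mathcal D(z)=\min_x\{\frac12\|x\|^2+\sum_iz_ir_i(x)\}$. The minimum is attained at $x_z=-\sum_iz_i\nabla r_i$. Then

$$F(x)-\mathcal D(z)=q(x)+\sum_{j=1}^{2N}h_j(x)_+,\qquad q(x)=\tfrac12\|x-x_z\|^2,\tag{6}$$

where the $h_j$ are the functions $(1-z_i)r_i$ and $-z_ir_i$. Let $\Gamma$ be the minimum of (6). As $q(x^*)\le\Gamma$, we may output $x_z$ once $\Gamma\le2^{-2L-3}$.

For an affine function $p$, put

$$\Psi(p)=\min_x\{q(x)+p(x)\}=p(x_z)-\tfrac12\|\nabla p\|^2.$$

This is concave in $p$, and $\Psi(0)=0$. Let $\eta\in[0,1]^{2N}$ have entries $\eta_i^+,\eta_i^-$ for the two functions of row $i$. Then

$$z_i'=z_i+(1-z_i)\eta_i^+-z_i\eta_i^-\in[0,1],\qquad\mathcal D(z')-\mathcal D(z)=\Psi\Big(\sum_j\eta_jh_j\Big).\tag{7}$$

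Assume that $z$ has short entries given by a rule. Fix a power of two $\gamma$ with $2^{-2L-4}\le\gamma\le\Gamma$, and put $\gamma_1=\gamma/(64\ln 8d)$. We will find a rule for $\eta$ that makes the gain in (7) at least $\gamma_1/15$.

**Data set construction.** Let $\Pi$ be a Poisson process of unit intensity on $[2N]\times[d]\times(0,\infty)$. We add $d$ variables $\xi_g\ge0$ and regard each point of $\Pi$ as a constraint:

$$\begin{aligned}\min_{x,\ \xi\ge0}\quad&Q(x,\xi)=q(x)+\frac1d\sum_g\xi_g+\frac{\|\xi\|^2}{d^2\gamma}\\ \text{such that}\quad&h_j(x)\le u\,(\xi_g+\gamma/16)\quad\forall(j,g,u)\in\Pi.\end{aligned}\tag{8}$$

For each pair $(j,g)$ only the smallest $u$ matters. These minima are independent exponential variables, and they are read from the random tape. Except with probability $2^{-CL}$, they all lie in $[2^{-O(L)},2^{O(L)}]$.

On that event, the point with $x=x_z$ and all $\xi_g=2^{O(L)}$ satisfies every constraint with slack at least $1$. Move the origin to this point, rescale $\xi$ so that $Q$ has identity Hessian, and normalize the constraints. Then (8) is an instance of Margin of dimension $2d$ and precision $O(L)$, generated row by row.

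**Optimal solution.** Let $(\hat x,\hat\xi)$ solve (8), and define

$$\nu_{jg}=\frac{h_j(\hat x)_+}{\hat\xi_g+\gamma/16},\qquad\nu_j=\sum_g\nu_{jg},\qquad V=\sum_j\nu_j.$$

The solution violates a new constraint $(j,g,u)$ exactly when $u<\nu_{jg}$, so $V$ is the measure of all such constraints. The next lemma shows that the weights $\nu_j$ have a small sum and still account for a good share of the loss at every relevant point.

**Lemma 2.** *We have $\mathbb EV\le2d$ and $\mathbb EV^2\le8d^2$. Moreover, for every $x$ with $q(x)\le\gamma/64$,*

$$\mathbb E\sum_j\min\{h_j(x)_+,\ \gamma\nu_j\}\ge\gamma_1.$$

*Proof.* Call $b\in\Pi$ a *support* if the solution for $\Pi\setminus b$ violates it. By the optimality conditions and Carathéodory's theorem, some set of at most $2d$ constraints determines the solution for $\Pi$. Every support belongs to this set. Mecke's formula identifies $\mathbb EV$ with the expected number of supports, so $\mathbb EV\le2d$.

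Likewise, $\mathbb EV^2$ is the expected number of ordered pairs $b,b'$ that are both violated by the solution for $\Pi\setminus\{b,b'\}$. One member of such a pair lies in the determining set of $\Pi$. The other is a support once that member is removed. So there are at most $2(2d)^2$ such pairs.

A tight constraint $b$ that is not a support is also tight at the solution for $\Pi\setminus b$. The constraints tight at a given solution have measure zero, so by Mecke's formula there is almost surely no such $b$. Hence the supports alone, together with $\xi\ge0$, determine the solution.

Write $\Xi(\xi)=\frac1d\sum_g\xi_g$. By Jensen's inequality,

$$V\ge\frac{d\sum_jh_j(\hat x)_+}{\Xi(\hat\xi)+\gamma/16}.$$

The event $V\le8d$ has probability at least $3/4$. On this event,

$$\gamma\le\Gamma\le q(\hat x)+\sum_jh_j(\hat x)_+\le q(\hat x)+8\,\Xi(\hat\xi)+\gamma/2,$$

and so the value of (8) is at least $\gamma/16$.

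Now fix $x$ as in the statement and let $t_j=h_j(x)_+$. Let $\xi_g$ be the sum of $t_j/u$ over the supports $(j,g,u)$ with middle index $g$. The pair $(x,\xi)$ satisfies all supports. On the event above, therefore,

$$\gamma/16\le Q(x,\xi)\le\gamma/64+\Xi(\xi)+\Xi(\xi)^2/\gamma,$$

which forces $\Xi(\xi)\ge\gamma/32$. With $A=d\gamma/32$, the sum of $\min\{t_j/u,A\}$ over all supports is then at least $A$. Mecke's formula gives

$$\mathbb E\sum_{j,g}\int_0^{\nu_{jg}}\min\{t_j/u,A\}\,du\ge\tfrac34A.$$

The ranges $u\le\nu_{jg}/(8d)$ contribute at most $A\,\mathbb EV/(8d)\le A/4$. On the remaining ranges the integrand is at most $\min\{t_j,A\nu_{jg}\}/u$. Hence

$$\ln(8d)\ \mathbb E\sum_{j,g}\min\{t_j,A\nu_{jg}\}\ge A/2.$$

Finally, $\sum_g\min\{t_j,A\nu_{jg}\}\le d\min\{t_j,\gamma\nu_j\}$. ∎

**From solutions to sampling weights.** Given $\pi_j>0$ with $\sum_j\pi_j\le1$, let $v$ be the random affine function that equals $v_{(j)}=h_j/\pi_j$ with probability $\pi_j$, and $0$ otherwise. Call a tuple $T=(v_1,\dots,v_M)$ *certifying* if

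$$q(x)+\frac1M\sum_kv_k(x)_+\ge\gamma_1/4\quad\text{for all }x.$$

**Lemma 3.** *With probability $0.9$, one batch of $\mathrm{poly}(d,L)$ calls to Margin yields a rule for short powers of two $\pi_j$ with the following property. For some $M=\mathrm{poly}(d,L)$, a tuple of $M$ independent copies of $v$ is certifying with probability at least $0.9$.*

*Proof.* Let $\mathcal N$ be a $2^{-O(L)}$-net of the ball $\{q\le\gamma/64\}$, so $\ln|\mathcal N|=O(dL)$. Take $R=\mathrm{poly}(d,L)$ independent copies of (8), and let $\bar\nu_j$ be the average of their weights.

The random sum in Lemma 2 is at most $\gamma V$, so its second moment is at most $8d^2\gamma^2$. Apply Chebyshev's inequality to $V$, and the lower tail bound at each point of $\mathcal N$. With probability $0.95$,

$$\sum_j\bar\nu_j\le3d,\qquad\sum_j\min\{h_j(x)_+,\gamma\bar\nu_j\}\ge\gamma_1/2\quad\forall x\in\mathcal N.$$

Run the Margin solver $O(L)$ times on each copy and store the coordinatewise medians, rounded to short numbers. With probability $0.95$, all $R$ stored solutions are accurate enough to give a rule for numbers $\tilde\nu_j$ with $|\tilde\nu_j-\bar\nu_j|\le1/(4N)$.

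Round $(\tilde\nu_j+1/(2N))/(5d)$ down to a power of two and call it $\pi_j$. Then $\sum_j\pi_j\le1$ and $\pi_j\ge(\bar\nu_j+1/(4N))/(10d)$. For $x\in\mathcal N$,

$$\mathbb E\min\{v(x)_+,10d\gamma\}=\sum_j\min\{h_j(x)_+,10d\gamma\pi_j\}\ge\gamma_1/2.$$

By Hoeffding's inequality, with probability $0.9$ a random tuple satisfies $\frac1M\sum_kv_k(x)_+\ge\gamma_1/3$ on all of $\mathcal N$. Every $v_{(j)}$ is $2^{O(L)}$-Lipschitz, regardless of the net. So a fine enough net gives the bound $\gamma_1/4$ on the whole ball. Outside the ball, $q>\gamma/64\ge\gamma_1$. ∎

**From samples to dual variables.** A certifying tuple has a good dual solution. However, that solution gives row $j$ a weight as large as $1/(M\pi_j)$, while (7) allows only $1$. We instead give each row the dual variable it would receive if it were inserted into a random tuple. This is correct on average, and a linear correction removes the sampling error.

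**Lemma 4.** *Given a rule as in Lemma 3, two passes produce, with probability $0.9$, a rule for $\eta\in[0,1]^{2N}$ with $\Psi(\sum_j\eta_jh_j)\ge\gamma_1/15$.*

*Proof.* We identify affine functions with vectors in $\mathbb R^{d+1}$ and take all sample sizes to be powers of two. The first pass draws all the samples used below.

*Dual variables of a tuple.* For certifying $T$, the minimax theorem gives

$$\max_{\theta\in[0,1]^M}\Psi\Big(\frac1M\sum_k\theta_kv_k\Big)\ge\gamma_1/4.$$

Let $\theta(T)$ be the maximizer of least norm, rounded down to short numbers so that the value stays at least $\gamma_1/5$. For all other $T$, let $\theta(T)=0$. Permuting $T$ permutes $\theta(T)$ in the same way. Put

$$p(T)=\frac1M\sum_k\theta_kv_k,\qquad W(T)=\sum_k\theta_k^2v_kv_k^\top.$$

*Choice of a metric.* Let $\delta=2^{-O(L)}$ be small and let $\kappa=O(dL)$ be large. For a positive definite matrix $G$, call $T$ *tame* if $\operatorname{tr}(G^{-1}W(T))\le\kappa$. We claim that with probability $0.95$ we can find $G\succeq\delta I$ such that

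$$\Pr[T\text{ is tame}]\ge0.9,\qquad\delta I+\mathbb E[\mathbf 1_{\rm tame}W(T)]\succeq G/2.\tag{9}$$

Draw $R'$ tuples and maintain $G=\delta I+\frac1{R'}\sum W(T)$, summed over the tuples still kept. While some kept tuple is not tame, discard it. Each discard multiplies $\det G$ by at most $e^{-\kappa/R'}$, and $|\ln\det G|=O(dL)$ throughout. So a suitable $\kappa$ ensures that at most $R'/20$ tuples are discarded. As $G$ only decreases, the kept tuples at the end are exactly the tame ones.

The final $G$ has short entries, so it is one of $2^{O(d^2L)}$ matrices. For each candidate, consider $\mathbf 1_{\rm tame}$ and the entries of $\mathbf 1_{\rm tame}G^{-1/2}WG^{-1/2}$. All are bounded by $\kappa$. For $R'=\mathrm{poly}(d,L)$, Hoeffding's inequality and a union bound put all their empirical means within $1/(20(d+1))$ of their expectations, with probability $0.95$. This proves (9).

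*Insertion.* Store $R''$ further independent tuples $S_1,\dots,S_{R''}$ of length $M-1$, and define

$$\tau_r(v)=\theta_M(S_r,v)\cdot\mathbf 1[(S_r,v)\text{ is tame}].$$

Tameness gives $\|\tau_r(v)v\|_{G^{-1}}^2\le\kappa$. The second pass computes, exactly,

$$\hat p=\frac1{R''}\sum_r\mathbb E_v[\tau_r(v)\,v],\qquad\hat H=\frac1{R''}\sum_r\mathbb E_v[\tau_r(v)^2\,vv^\top].$$

By symmetry among the $M$ positions, their expectations over the $S_r$ are $\bar p=\mathbb E[\mathbf 1_{\rm tame}\,p(T)]$ and $\mathbb E[\mathbf 1_{\rm tame}W(T)]/M$.

The function $q+\mathbf 1_{\rm tame}\,p(T)$ is always nonnegative. It is at least $\gamma_1/5$ when $T$ is tame and certifying, which has probability at least $0.8$. Averaging over $T$ gives $\Psi(\bar p)\ge0.16\gamma_1$.

After normalization by $G^{-1/2}$, the summands of $\hat p$ and $\hat H$ have Euclidean and Frobenius norms at most $\sqrt\kappa$ and $\kappa$, respectively. For $R''=\mathrm{poly}(d,L)$, Chebyshev's inequality and (9) give, with probability $0.95$,

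$$\|\hat p-\bar p\|_{G^{-1}}\le\frac1{4M\sqrt\kappa},\qquad\delta I+M\hat H\succeq G/4.\tag{10}$$

*Correction.* For any $\Delta$ with $\|\Delta\|_G\le\kappa^{-1/2}$, the numbers

$$\eta_j=\frac1{2R''}\sum_r\tau_r(v_{(j)})\big(1+\tau_r(v_{(j)})\,v_{(j)}^\top\Delta\big)$$

lie in $[0,1]$, by the Cauchy–Schwarz inequality. They satisfy $\sum_j\eta_jh_j=\frac12(\hat p+\hat H\Delta)$.

By (10), the choice $\Delta=M(\delta I+M\hat H)^{-1}(\bar p-\hat p)$ is allowed. It gives $\hat p+\hat H\Delta=\bar p-\delta\Delta/M$, which is within $\sqrt\delta$ of $\bar p$. Since $\|\bar p\|\le\sum_j\|h_j\|$, the function $\Psi$ is $2^{O(L)}$-Lipschitz near $\bar p$, with a constant independent of $\delta$. For small enough $\delta$, this choice therefore has $\Psi(\hat p+\hat H\Delta)\ge0.15\gamma_1$.

The algorithm does not know $\bar p$. It maximizes the known function $\Psi(\hat p+\hat H\Delta)$ over the allowed ellipsoid instead, and stores a short $\Delta$ of value at least $0.14\gamma_1$. By concavity, $\Psi(\sum_j\eta_jh_j)\ge0.07\gamma_1>\gamma_1/15$. ∎

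> **Algorithm 1.** Fitting a convex loss with a hard-margin solver.
>
> 1. Start with $z=0$ and compute $x_z$ and $\mathcal D(z)$.
> 2. Repeat $O(L\log2d)$ times:
>    - For all powers of two $\gamma\in[2^{-2L-4},2^{O(L)}]$ simultaneously, solve the copies of (8), form $\pi$ (Lemma 3) and $\eta$ (Lemma 4), and define $z'$ by (7).
>    - Compute $x_{z'}$ and $\mathcal D(z')$ for all candidates in one pass.
>    - Keep the best among them and the current $z$.
> 3. Return $x_z$.

**Pass complexity.** Every candidate is clipped to $[0,1]^N$ and rounded to one fixed grid of mesh $2^{-O(L)}$. The grid is fine enough that rounding costs at most $\gamma_1/30$ for every $\gamma$ in the list. A branch that exceeds its memory bound is abandoned. The rule for $z$ is the list of rules accepted so far.

Initially $\Gamma\le F(0)\le2^{O(L)}$, and $\Gamma$ never increases. While $\Gamma>2^{-2L-3}$, some guess satisfies $\Gamma/2<\gamma\le\Gamma$. Each iteration then multiplies $\Gamma$ by at most $1-c/\ln8d$, with conditional probability at least $0.8$. So $O(L\log2d)$ iterations suffice with probability $2/3$.

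All calls within one iteration share the same $P$ passes, and the iteration uses three more. This proves Theorem 1(a).

## 4 The Reduction of SVM to Non-Doubling Losses

Let $\mathrm{opt}\le2^{2L-1}$ be the value of (2). All reductions in this section rely on the following estimate.

**Lemma 5.** *Let $\delta\le1$. If $x$ violates each constraint of (2) by at most $\delta$ and $\frac12\|x-y\|^2\le\mathrm{opt}+\delta$, then $\|x-x^*\|\le2^{O(L)}\sqrt\delta$.*

*Proof.* The point $x'=x/(1+2^L\delta)$ is feasible and within $2^{O(L)}\delta$ of $x$. Hence $\frac12\|x'-x^*\|^2\le\frac12\|x'-y\|^2-\mathrm{opt}\le2^{O(L)}\delta$. ∎

**Constraints from losses.** Any failure of (5), at any location and scale, can be magnified into an approximate hard constraint.

**Lemma 6.** *If $\ell$ is not doubling, then for every $\delta\in(0,1)$ there is a nonnegative $\varphi\in\mathcal F(\ell)$ with $\varphi\le\delta$ on $[-1/\delta,0]$ and $\varphi\ge1/\delta$ on $[\delta,\infty)$.*

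*Proof.* Let $m=\lceil2/\delta^2\rceil$ and $K=(2m/\delta^2)^m$. One of the inequalities in (5) fails for this $K$. Make an affine substitution, reflecting if necessary, and subtract an affine function. This gives $\psi\in\mathcal F(\ell)$ and a choice $g$ of subgradients with $\psi(-1)=g(-1)=0$ and $g(1)>Kg(0)$. In particular $\psi\ge0$.

Some $s\in\{0,\frac1m,\dots,\frac{m-1}m\}$ must satisfy $g(s+\frac1m)>(2m/\delta^2)\,g(s)$. We have $\psi\le2g(s)$ on $[-1,s]$ and $\psi\ge g(s+\frac1m)/m$ on $[s+\frac2m,\infty)$. So we can take

$$\varphi(t)=\frac{m}{\delta\,g(s+1/m)}\ \psi\Big(s+\frac{2t}{m\delta}\Big).\qquad∎$$

**Data set construction.** Take $\delta=2^{-CL}$ and replace (2) by

$$\min_x\ \tfrac12\|x-y\|^2+\sum_i\varphi(a_i^\top x-b_i).$$

The linear term $-y^\top x$ is one extra row. Each $\varphi(\cdot-b_i)$ is convex with values in $[0,\delta]$ on $[-2^{-L},2^{-L}]$, so it is $2^{L+1}\delta$-Lipschitz on the middle half of that interval. This is therefore an instance of $\mathrm{Fit}(\ell)$ of precision $O(L)$.

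Its value at the solution of (2) is at most $\mathrm{opt}+N\delta<1/\delta$. Its minimizer thus violates each constraint by less than $\delta$ and has $\frac12\|x-y\|^2\le\mathrm{opt}+N\delta$. Lemma 5 completes the proof of Theorem 1(b).

For the losses $t_+$, $t_+^2$, $\ln(1+e^t)$ and $e^t$, one can simply take $\varphi(t)=\ell(2t/\delta^2-1/\delta)$.

**Feature selection and Lasso.** Problems (3) and (4) allow no row-dependent offsets or weights. One extra coordinate makes up for this.

**Corollary 7.** *Margin reduces, row by row, to one SVM of the form (3), to one Elastic Net, and to one Lasso, each of dimension $d+1$ and precision $O(L)$.*

*Proof.* Let $\Lambda=2^{CL}$.

For (3), put $m_i=a_i^\top y-b_i$ and $C_0=\Lambda^6$. Use the points $(a_i,(1-m_i)/\Lambda)$ and $(0,1/\Lambda)$, all labeled $+1$. At $w=(y-x,\Lambda+\sigma)$, the objective minus $\Lambda^2/2$ equals

$$\tfrac12\|x-y\|^2+\tfrac12\sigma^2+\big[\Lambda\sigma+\Lambda^4(-\sigma)_+^2\big]+\Lambda^6\sum_i\big(a_i^\top x-b_i-(1-m_i)\sigma/\Lambda\big)_+^2.$$

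The bracket is at least $-1/(4\Lambda^2)$, and $(x,\sigma)=(x^*,0)$ gives the value $\mathrm{opt}$. At the minimizer, $|\sigma|\le2^{L+1}$ and Lemma 5 applies with $\delta=2^{O(L)}/\Lambda$.

For (4), put $B=2^{L+1}$, $\lambda_1=1$ and $\lambda_2\in\{0,\Lambda^{-2}\}$. Use the response $(y,\Lambda)$ and the unstandardized features $X_i=(a_i/B,(1-b_i/B)/\Lambda)$. At $r=(x,\Lambda+\sigma)$,

$$X_i^\top r=1+(a_i^\top x-b_i)/B+(1-b_i/B)\sigma/\Lambda.$$

For $(x^*,0)$ this lies in $[0,1]$, so the minimum of (4) is at most $\mathrm{opt}$. At the minimizer, $|\sigma|\le2^L$ and $X_i^\top r\le1+2^L/\Lambda$. Lemma 5 applies again. ∎

Together with Theorem 1(a), this reduces an Elastic Net with $n$ samples to Lasso problems with $2n+1$ samples. The classical augmentation [3] uses $n+p$ samples, though only one call.

## 5 The Separation of the Two Classes

**Doubling losses.** We prove Theorem 1(c). Constants may now depend on $K$. Letting $h\to0$ in (5) shows that $\ell'$ is continuous, and every $f_i$ inherits (5).

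At a current point $x$, let $t_i=a_i^\top x$ and $B_i(h)=f_i(t_i+h)-f_i(t_i)-f_i'(t_i)h$. By (5), doubling $h$ multiplies $|B_i'(h)|$ by a factor between $1+1/K$ and $1+K$. Integration gives

$$B_i(-h)\le KB_i(h),\qquad2(1+1/K)B_i(h)\le B_i(2h)\le K'B_i(h),\tag{11}$$

where $K'=2+2K$. The same growth bound makes each $f_i$ $2^{O(L)}$-Lipschitz on $[-4\rho,4\rho]$. We have

$$F(x+\Delta)=F(x)+\nabla F(x)^\top\Delta+D(\Delta),\qquad D(\Delta)=\tfrac12\|\Delta\|^2+\sum_iB_i(a_i^\top\Delta).$$

We show that one pass estimates $D$ within a constant factor. By (11), it suffices to estimate $\mathcal B(\Delta)=\sum_iB_i(|a_i^\top\Delta|)$. Rows with $B_i\equiv0$ are ignored. For the others, $B_i$ increases strictly to infinity on $[0,\infty)$.

Fix a threshold $\lambda$ and an even integer $m$ with $2^m\ge K'^2$. Draw independent standard exponential variables $E_i$, define $s_i>0$ by $B_i(s_i)=\lambda E_i$, and accumulate the polynomial

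$$U(\Delta)=\sum_i(a_i^\top\Delta/s_i)^m.$$

If $\mathcal B(\Delta)\ge2\lambda$, then some term is at least $1$ with probability $1-e^{-\mathcal B(\Delta)/\lambda}>0.86$.

For the other direction, (11) gives $B_i(h)\ge K'^{-k-1}\lambda E_i$ whenever $2^{-k-1}<h/s_i\le2^{-k}$ with $k\ge0$. Also $B_i(h)>\lambda E_i$ when $h>s_i$. Hence, for $h\ge0$,

$$\min\{1,(h/s_i)^m\}\le\min\big\{1,\big(K'B_i(h)/(\lambda E_i)\big)^2\big\}.$$

The right side has expectation at most $2K'B_i(h)/\lambda$. If $\mathcal B(\Delta)\le\lambda/(20K')$, Markov's inequality therefore gives $U(\Delta)\le1/2$ with probability at least $0.8$.

Let $\lambda$ range over the powers of two in $[2^{-O(L)},2^{O(L)}]$. With probability $0.99$, all $s_i$ are at least $2^{-O(L)}$. The at most $d^m$ coefficients of $U$ can then be kept as short numbers, with negligible error.

Let $\mathcal X$ be a $2^{-O(L)}$-net of short points in the ball of radius $\rho$, and assume $x\in\mathcal X$. For each $\lambda$, take the majority of $O(dL)$ independent tests "$U(\Delta)<3/4$". Except with probability $2^{-CL}$, the majority is correct in both cases above, for all $\lambda$ and all $\Delta\in\mathcal X-x$. The least $\lambda$ that passes gives an estimate $\tilde D$ with

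$$D\le\tilde D\le C_1D+\varepsilon\quad\text{on }\mathcal X-x,$$

where $C_1$ depends only on $K$ and $\varepsilon=2^{-O(L)}$ is as small as we wish.

The same pass computes $\nabla F(x)$ to high precision. Move to the point $x+\Delta\in\mathcal X$ that minimizes $\nabla F(x)^\top\Delta+\tilde D(\Delta)$. To bound the progress, choose a constant $k$ with $(1+1/K)^k\ge C_1$ and put $\Delta_0=2^{-k}(x^*-x)$. By (11), $C_1D(\Delta_0)\le2^{-k}D(x^*-x)$, and so

$$\nabla F(x)^\top\Delta_0+C_1D(\Delta_0)\le-2^{-k}\big(F(x)-F(x^*)\big).$$

Comparison with the net point nearest $x+\Delta_0$ shows that each pass multiplies the optimality gap by at most $1-2^{-k}$, up to an additive $O(\varepsilon)$. After $O(L)$ passes, strong convexity gives Theorem 1(c).

**Non-doubling losses.** By part (b), it suffices to prove Theorem 1(d) for Margin. Let $n=2^{\lfloor L/2\rfloor}$, $k=\lfloor c(d/L)^{1/3}\rfloor$ and $\delta=1/(30k)$. We may assume $k\ge3$.

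Normalized random sign vectors show that there are unit vectors $\phi_1,\dots,\phi_n$ in dimension $O(k^2L)$ with $|\phi_u^\top\phi_{u'}|\le\delta$ for $u\ne u'$. For small $c$, the space $\mathbb R^d$ holds $k+1$ blocks $x_0,\dots,x_k$ of this dimension. Given a pointer chasing instance, take $y=((k+1)\phi_1,0,\dots,0)$ and the constraints

$$\phi_u^\top x_{t-1}-\phi_{f_t(u)}^\top x_t\le2\delta\quad(t\in[k],\ u\in[n]),\qquad\phi_u^\top x_k\le\delta\quad(u\text{ odd}).$$

For $L\ge C\log2d$, normalizing the rows gives an instance of Margin of precision $L$.

If $p_k$ is odd, add the constraints along $p_0,\dots,p_k$. This gives $\phi_1^\top x_0^*\le(2k+1)\delta\le0.1$.

If $p_k$ is even, the point with $x_t=\phi_{p_t}$ is feasible. Comparing objectives gives $\frac12\|x^*\|^2-y^\top x^*\le-(k+1)/2$, and so $\phi_1^\top x_0^*\ge1/2$.

An answer to Margin therefore reveals the parity of $p_k$. Alice can generate the rows with odd $t$, and Bob all the others. By exchanging the memory, they simulate $P$ passes with $2P$ messages of $S$ bits. If $2P\le k-1$, the pointer chasing bound gives $S=\Omega(n/k^2)$, which exceeds $2^{L/4}$. This proves Theorem 1(d).

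For example, take $L=\lceil\log^2d\rceil$ and polynomial memory. Every doubling loss then takes $O(\log^2d)$ passes, and every other loss needs at least $d^{1/3-o(1)}$.

## 6 Related Work

The reductions in [1, 2] relate particular pairs of quadratic programs. Assadi, Karpov and Zhang [4] adapt Clarkson's algorithm [9] to solve hard-margin SVMs in $O(dr)$ passes with $N^{1/r}\mathrm{poly}(d,\log N)$ space. They point out that the same framework gives soft-margin SVMs a dimension proportional to the input size. Theorem 1(a) removes this obstacle for any hard-margin solver. Liu et al. [10] solve linear programs in $\tilde O(\sqrt d\log(1/\varepsilon))$ passes. One-pass lower bounds are known for the hinge and logistic losses [11, 12]. We know of no earlier reduction from general losses to hard margins that preserves both the dimension and the number of passes in the sense of Theorem 1, and of no classification covering all convex losses. The form of the classification recalls the zero-one frequency laws of Braverman and Ostrovsky [13].

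Section 3 builds on several known ideas. Replacing a sum by maxima of exponentially rescaled terms is the max-stability technique [14]. The bound $\mathbb EV\le2d$ is a Poisson form of the sampling lemma of Clarkson [9] and of Gärtner and Welzl [15]. The metric $G$ is found by the outlier removal of Dunagan and Vempala [16], applied here to whole tuples. The new steps are the last inequality of Lemma 2 and the passage from samples to dense dual variables in Lemma 4.

The algorithm for doubling losses follows the iterative refinement of Adil et al. [17]. Jambulapati et al. [18] combine refinement with sparsification for losses satisfying power-type growth conditions, and Musco et al. [19] sample losses of polynomial growth. Theorem 1(c) is a variation on this work. What we add is that (5) marks the exact boundary.

The lower bound serves only to show that the two classes differ, and we do not claim that its exponent is optimal. The exponent $1/3$ also occurs in Nemirovski's bound for parallel oracle algorithms [20].

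## 7 Conclusion

A convex loss is equivalent to the SVM, in the sense of Theorem 1, if and only if it is not doubling. The relation between the Elastic Net and the SVM found in [1] is one case of this equivalence.

### 7.1 Discussion

The result has three limitations. 1. Each iteration makes $\mathrm{poly}(d,L)$ simultaneous calls, and local computation is not charged. The reduction therefore preserves passes, but not total work, and we claim no practical speedup. 2. For an arbitrary loss, Lemma 6 gives no bound on the size of the rescaling parameters, although they are explicit for the standard classification losses. 3. We show that the non-doubling losses share one pass complexity, but we do not determine it. By Theorem 1, it is enough to determine it for any one of them.
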